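\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{axiom}{Axiom}
\newcommand{\X}{\mathbb X}
\newcommand{\A}{\mathbb A}
\newcommand{\W}{\mathbb W}
\newcommand{\K}{\mathbb K}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cD}{\mathcal D}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Necessary and sufficient axioms for the long-run consistency of data-driven robust Markov decision processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

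\begin{document}
\maketitle

\begin{abstract}
We study Markov decision processes with compact state and action spaces, known continuous dynamics and bounded continuous costs, whose disturbance distribution is known only through iid samples. We determine exactly which ambiguity sets, chosen independently of the model and the discount factor, give asymptotically optimal robust policies on a whole class of models. At a fixed discount factor, the sets must shrink weakly to the true distribution. For average cost, or uniformly in the discount factor, one more condition is necessary and sufficient. On uniformly ergodic models, the true distribution must be contiguous to the sets. On models whose optimal average cost does not depend on the initial state, it must eventually lie in their closed convex hull. No ergodicity of the estimated or robust model is assumed. The characterization extends to every monotone, translation-equivariant substitute for the expectation in Bellman's equation. It follows that one robust rule is consistent on the last class for every disturbance distribution, while no plug-in rule is. For disturbances with a density on $\mathbb R^m$, Wasserstein balls with vanishing radii $\epsilon_N$ are consistent on all uniformly ergodic models if and only if $\liminf N^{1/m}\epsilon_N>0$. Total variation, Hellinger, Kullback--Leibler and $\chi^2$ balls with vanishing radii are not.
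\end{abstract}

\section{Introduction}

Consider a Markov decision process (MDP) whose state evolves as $x_{t+1}=F(x_t,a_t,w_t)$ and whose stage cost is $c(x_t,a_t,w_t)$. The action $a_t$ is chosen from $A(x_t)$, and the disturbances $w_t$ are iid with distribution $\mu$ on a Borel space $\W$. From the initial state $x$, a policy $\pi$ has discounted and average costs
\[
J_\alpha(\pi,x)=\E^\pi_x\sum_{t\ge1}\alpha^{t-1}c(x_t,a_t,w_t),\qquad
g(\pi,x)=\limsup_{n\to\infty}\frac1n\,\E^\pi_x\sum_{t=1}^nc(x_t,a_t,w_t).
\]
Their infima over history-dependent randomized policies are $J^*_\alpha(x)$ and $g^*(x)$.

Suppose that $F$ and $c$ are known, but $\mu$ is available only through $N$ iid samples. A data-driven robust MDP (RMDP) turns the samples into an ambiguity set $\cP^N$ of distributions and plans against the worst member of $\cP^N$ at every stage. Ramani \cite{R} analyzed this method for balls around the empirical distribution, under two axioms. The first makes the ball shrink weakly to $\mu$, and gives asymptotic optimality at each fixed $\alpha$. The second makes the ball contain $\mu$ with high probability, and gives an upper confidence bound on the true cost. The average-cost problem is left open in \cite{R}. It is also natural to ask whether the axioms are necessary, since at fixed $\alpha$ the empirical MDP is asymptotically optimal with no ambiguity at all. We answer both questions for compact state and action spaces.

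\subsection{Contributions of this paper}

\textbf{1. A classification.} Fix $\mu$, and let the ambiguity sets depend only on the samples. Theorem~\ref{thm:main} and Corollary~\ref{cor:sets} give the following necessary and sufficient conditions for almost sure asymptotic optimality on every model in a class.
\begin{center}
\begin{tabular}{lll}
Models & Criterion & Condition on $\cP^N$\\ \hline
all & each fixed $\alpha$ & shrinkage\\
uniformly ergodic & average cost, or uniform in $\alpha$ & shrinkage and contiguity\\
$g^*$ constant & average cost, or uniform in $\alpha$ & shrinkage and coverage
\end{tabular}
\end{center}
Contiguity says that events negligible for all members of $\cP^N$ are negligible for $\mu$. Coverage says that $\mu$ eventually lies in the closed convex hull of $\cP^N$. Thus coverage, used in \cite{R} for finite-sample guarantees, is needed in the long run for consistency itself. Each necessity proof uses one fixed model, independent of $N$ and of the sample.

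\textbf{2. The classification is not specific to ambiguity sets.} We prove it for every monotone, translation-equivariant substitute for the expectation. This includes plug-in estimates, penalized robust formulations and nested risk measures. In this generality, coverage becomes a requirement of uniform pessimism.

\textbf{3. Consequences for standard methods.} One robust rule is consistent for every $\mu$ on every model with constant $g^*$, and no plug-in rule has this property. Without the condition on $g^*$, no method of any kind is always consistent. We identify the critical order $N^{-1/m}$ of the Wasserstein radius for densities on $\mathbb R^m$. We also give finite-sample bounds that do not depend on $\alpha$. For nonexpansive models with bounded span and disturbances in $[0,1]^m$, $m\ge3$, their rate $N^{-1/(2m)}$ is minimax optimal.

\subsection{Literature review}

Discounted consistency under weak convergence is well understood \cite{L,KY,R}. The first row of the table is essentially known and is included for comparison. The axiomatic treatment of data-driven RMDPs is from \cite{RG,R}. The fact that coverage yields a performance certificate appears in \cite{Y}.

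For average cost, Hern\'andez-Lerma \cite[Chapter 3]{HL} assumes ergodicity and convergence of the kernels in total variation. The closest work to the second row is by Kara, Raginsky and Y\"uksel \cite{KRY}. They allow weak convergence, but their robustness theorem based on the optimality equation assumes that the approximating models are ergodic too, uniformly along the sequence. Quantitative bounds under Lipschitz regularity, together with minorization or contraction conditions, appear in \cite{GLM,ZSY}. These works give sufficient conditions. Our second row requires ergodicity only of the true model, our third row requires none, and both are exact.

For finite spaces, Zurek and Chen \cite{ZC} show that the plug-in method misses the span-based sample complexity. Zurek, Zamir and Chen \cite{ZZC} use a monotone, translation-equivariant pessimistic operator to obtain average-reward guarantees that depend only on the target policy. Our sufficiency proof for the third row uses pessimism in the same way. The converses, and the role of contiguity, appear to be new.

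\subsection{Notation and Preliminaries}

We write $\nu f=\int f\,d\nu$. The supremum norm is $\norm f$, and $\spn f=\sup f-\inf f$. The space $C_b(\W)$ of bounded continuous functions carries the supremum norm. The samples are $\hat w_1,\hat w_2,\dots$, and $\hat\mu^N$ is the empirical distribution of the first $N$. The total variation distance $d_{\rm TV}$ takes values in $[0,1]$, and $d_{\rm W}$ is the $1$-Wasserstein distance. The bounded Lipschitz metric $\beta(\nu,\nu')$ is the supremum of $|\nu f-\nu'f|$ over $\norm f+\operatorname{Lip}(f)\le1$. It metrizes weak convergence, $\beta\le d_{\rm W}$, and $\beta(\hat\mu^N,\mu)\to0$ almost surely \cite[Chapter 11]{D}.

\section{The robust Markov decision model}

Throughout, a \emph{model} is a tuple $(\X,\A,A,F,c)$ satisfying the following assumption.

\begin{assum}
The spaces $\X$ and $\A$ are compact metric spaces. The correspondence $x\mapsto A(x)\subseteq\A$ is continuous with nonempty compact values, and has graph $\K$. The maps $F:\K\times\W\to\X$ and $c:\K\times\W\to\mathbb R$ are continuous, their continuity in $(x,a)$ is uniform in $w$, and $c$ is bounded.
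\end{assum}

Uniformity in $w$ is automatic if $\W$ is compact. Let $\Pi$ be the set of measurable deterministic stationary policies. For $\pi\in\Pi$, let $P_\pi$ and $c_\pi$ be the transition kernel and the expected stage cost under $\mu$.

\begin{defn}
A model has \emph{constant gain} if $g^*(x)$ does not depend on $x$. It is \emph{uniformly ergodic} if there is $\tau\in\mathbb N$ such that $d_{\rm TV}(P^\tau_\pi(x,\cdot),P^\tau_\pi(x',\cdot))\le1/2$ for all $\pi\in\Pi$ and $x,x'\in\X$.
\end{defn}

Both properties refer to $\mu$ alone. Uniformly ergodic models have constant gain (Lemma~\ref{lem:erg}).

\begin{defn}
A \emph{rule} assigns to each sample of size $N$ a map $\rho_N:C_b(\W)\to\mathbb R$ such that
\[
\rho_N(0)=0,\qquad f\le f'\Rightarrow\rho_N(f)\le\rho_N(f'),\qquad\rho_N(f+k)=\rho_N(f)+k\quad(k\in\mathbb R),
\]
and $\rho_N(f)$ is measurable in the sample. Nonempty ambiguity sets $\cP^N$ define the \emph{robust rule} $\rho_N(f)=\sup_{\nu\in\cP^N}\nu f$. It is a \emph{plug-in rule} if the sets are singletons.
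\end{defn}

Each $\rho_N$ is a monetary risk measure in the sense of \cite{FS}, written for costs. It is $1$-Lipschitz and need not be convex. For $v\in C(\X)$ put $q^v_{x,a}=c(x,a,\cdot)+v(F(x,a,\cdot))$. The map $(v,x,a)\mapsto q^v_{x,a}\in C_b(\W)$ is continuous. By Berge's theorem, the operators
\[
(Tv)(x)=\min_{a\in A(x)}\mu q^v_{x,a},\qquad(T_Nv)(x)=\min_{a\in A(x)}\rho_N(q^v_{x,a})
\]
map $C(\X)$ to itself. A policy $\pi\in\Pi$ is \emph{greedy for $v$} if it attains the second minimum at every state. Such policies exist by measurable selection.

We have $J^*_\alpha=T(\alpha J^*_\alpha)$. Let $\tilde J^N_\alpha$ be the fixed point of the contraction $v\mapsto T_N(\alpha v)$, and let $\Pi^N_\alpha$ be the set of policies greedy for $\alpha\tilde J^N_\alpha$. For the ambiguity sets of \cite{R}, these are the robust optimal value function and the stationary robust optimal policies \cite[Theorem 1]{R}. We measure regret per stage:
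\[
R_\alpha(\pi,x)=(1-\alpha)\big(J_\alpha(\pi,x)-J^*_\alpha(x)\big),\qquad R_1(\pi,x)=g(\pi,x)-g^*(x).
\]

\begin{defn}
On a given model, a rule is
\begin{itemize}
\item \emph{discount consistent} if, almost surely, $\sup_{\pi\in\Pi^N_\alpha}\norm{R_\alpha(\pi,\cdot)}\to0$ for every $\alpha\in(0,1)$;
\item \emph{horizon-free consistent} if, almost surely, this convergence is uniform in $\alpha\in(0,1)$;
\item \emph{average-cost consistent} if, almost surely, $\norm{R_1(\pi_N,\cdot)}\to0$ for all sequences $\alpha_N\to1$ and $\pi_N\in\Pi^N_{\alpha_N}$.
\end{itemize}
\end{defn}

The last definition uses vanishing discounts because the data-driven average-cost optimality equation may have no solution. Theorem~\ref{thm:suff} also covers its exact and approximate solutions.

\section{Data-driven performance guarantees}\label{sec:main}

\subsection{The axioms and the classification}

For nonempty compact $\cQ\subset C_b(\W)$ and $\kappa\in(0,1)$, define
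\begin{align*}
\omega_N(\cQ,\kappa)&=\inf\big\{\rho_N(q+f)-\rho_N(q):\ q\in\cQ,\ f\in C_b(\W),\ 0\le f\le1,\ \mu f>\kappa\big\},\\
\zeta_N&=\sup\big\{\mu f-\rho_N(f):\ f\in C_b(\W)\big\}\in[0,\infty].
\end{align*}

\begin{axiom}[Convergence]\label{ax1}
For every $f\in C_b(\W)$, $\rho_N(f)\to\mu f$ almost surely.
\end{axiom}
\begin{axiom}[Sensitivity]\label{ax2}
For every $\cQ$ and $\kappa$, $\liminf_N\omega_N(\cQ,\kappa)>0$ almost surely.
\end{axiom}
\begin{axiom}[Pessimism]\label{ax3}
$\zeta_N\to0$ almost surely.
\end{axiom}

Axiom~\ref{ax2} asks the rule to notice an extra cost of substantial true mean, even one placed after seeing the sample. The rule may underestimate that cost by a large factor. Axiom~\ref{ax3} asymptotically forbids any underestimation. Axioms~\ref{ax1} and~\ref{ax3} together imply Axiom~\ref{ax2}.

\begin{thm}\label{thm:main}
Fix a Borel space $\W$, a distribution $\mu$ and a rule.
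\begin{enumerate}[(a)]
\item The rule is discount consistent on every model if and only if Axiom~\ref{ax1} holds.
\item It is average-cost consistent on every uniformly ergodic model if and only if Axioms~\ref{ax1} and~\ref{ax2} hold.
\item It is average-cost consistent on every constant-gain model if and only if Axioms~\ref{ax1} and~\ref{ax3} hold.
\end{enumerate}
Parts (b) and (c) also hold with horizon-free consistency in place of average-cost consistency.
\end{thm}

\begin{cor}\label{cor:sets}
For a robust rule, Theorem~\ref{thm:main} holds with the three axioms replaced, respectively, by the following almost sure conditions.
\begin{itemize}
\item Shrinkage: $\sup_{\nu\in\cP^N}\beta(\nu,\mu)\to0$.
\item Contiguity: for all continuous $f_N:\W\to[0,1]$, $\sup_{\nu\in\cP^N}\nu f_N\to0$ implies $\mu f_N\to0$.
\item Coverage: $\mu$ belongs to the weakly closed convex hull of $\cP^N$ for all large $N$.
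\end{itemize}
\end{cor}

For singletons $\{\nu_N\}$, the second condition is Le Cam's contiguity of $\mu$ with respect to $(\nu_N)$. Theorem~\ref{thm:main} is the combination of Theorems~\ref{thm:suff} and~\ref{thm:nec} below. The proofs are in the appendices.

\subsection{Sufficiency of the axioms}

\begin{thm}\label{thm:suff}
Suppose Axiom~\ref{ax1} holds.
\begin{enumerate}[(a)]
\item The rule is discount consistent on every model.
\item On a constant-gain model, $\sup_\alpha(1-\alpha)\norm{\tilde J^N_\alpha-J^*_\alpha}\to0$ almost surely.
\item Suppose that the model is uniformly ergodic and Axiom~\ref{ax2} holds, or that it has constant gain and Axiom~\ref{ax3} holds. Then the rule is horizon-free and average-cost consistent. Moreover, almost surely, $\norm{R_1(\pi_N,\cdot)}\to0$ whenever $\pi_N$ is greedy for $v_N\in C(\X)$ and $\spn(T_Nv_N-v_N)\to0$.
\end{enumerate}
\end{thm}

The difficulty in the ergodic case is that the $v_N$ need not be equicontinuous or have bounded spans. We compare $v_N$ with the true relative value function $h$, and start the true chain at a minimizer of $v_N-h$. Axiom~\ref{ax2} forces $v_N-h$ to stay near its minimum for any fixed number of steps. At such states the greedy action is nearly optimal. Ergodicity of the true chain then transfers this to the stationary distribution.

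\subsection{Necessity of the axioms}

A model \emph{defeats} a rule if there are a state $x$ and a constant $\varepsilon>0$ such that, with positive probability, infinitely many $N$ satisfy
\[
\liminf_{\alpha\uparrow1}\ \inf_{\pi\in\Pi^N_\alpha}\ \min\{R_\alpha(\pi,x),R_1(\pi,x)\}\ge\varepsilon .
\]
This excludes both horizon-free and average-cost consistency, however ties are broken.

\begin{thm}\label{thm:nec}
\begin{enumerate}[(a)]
\item If Axiom~\ref{ax1} fails, a model with one state and two actions defeats the rule, and the rule is not discount consistent on it.
\item If Axiom~\ref{ax1} holds and Axiom~\ref{ax2} fails, the rule is defeated by a model with $\X\subset\mathbb R^2$ in which every state--action pair leads to one fixed state with probability at least some $p>0$. Such a model is uniformly ergodic.
\item If Axiom~\ref{ax3} fails, the rule is defeated by a constant-gain model with $\X\subset\mathbb R$ and three actions. For robust rules, this model can be chosen to depend only on $\mu$ and to satisfy $J^*_\alpha\equiv0$ for all $\alpha$.
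\end{enumerate}
\end{thm}

By the last statement, coverage remains necessary even if the true optimality equation has a constant solution. By Theorem~\ref{thm:suff}(b), the optimal values converge in these examples whenever Axiom~\ref{ax1} holds. Only the policies fail.

The constant-gain condition cannot simply be dropped, whatever method is used.

\begin{prop}\label{prop:imp}
There are a model with $\W=[0,1]$ and a state $x$ with the following property. For every measurable way of turning $N$ samples into a history-dependent randomized policy $\pi_N$, some $\mu$ has $\limsup_N\E R_1(\pi_N,x)>0$.
\end{prop}

\subsection{Finite-sample guarantees}

Define
\[
s(\alpha)=(1-\alpha)\spn J^*_\alpha,\qquad
\delta_N(\alpha)=\max_{(x,a)\in\K}\big|\rho_N(q^{\alpha J^*_\alpha}_{x,a})-\mu q^{\alpha J^*_\alpha}_{x,a}\big|.
\]
Call a model \emph{nonexpansive with span $H$} if $A(x)\equiv\A$, $0\le c\le1$, both $F$ and $c$ are $1$-Lipschitz in $x$ and in $w$, and $\spn J^*_\alpha\le H$ for all $\alpha$.

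\begin{thm}\label{thm:rate}
In (a) and (b), take a robust rule, a sample for which $\mu\in\cP^N$, and $\pi\in\Pi^N_\alpha$.
\begin{enumerate}[(a)]
\item On every model, $g(\pi,\cdot)\le(1-\alpha)\max\tilde J^N_\alpha$. Both $R_\alpha(\pi,\cdot)$ and $R_1(\pi,\cdot)$ are at most $\inf_{0<\sigma\le\alpha}\{s(\sigma)+\delta_N(\sigma)\}$.
\item Let the model be nonexpansive with span $H$, and let $\sup_{\nu\in\cP^N}\beta(\nu,\mu)\le r$ with $0<r<H$. Then $R_\alpha(\pi,\cdot)\le3\sqrt{Hr}$ for every $\alpha$. The same bound holds for $R_1(\pi,\cdot)$ if $1-\alpha\le\sqrt{r/H}$.
\item Let $\W=[0,1]^m$. There is $c_m>0$ such that, for each $N$, some nonexpansive model with span $1$, discount factor $\alpha$ and state $x$ satisfy $\sup_\mu\E R_\alpha(\pi_N,x)\ge c_mN^{-1/(2m)}$ for every method $\pi_N$ as in Proposition~\ref{prop:imp}.
\end{enumerate}
\end{thm}

On $[0,1]^m$ with $m\ge3$, we have $\E d_{\rm W}(\hat\mu^N,\mu)\le C_mN^{-1/m}$ \cite[Theorem 1]{FG}. By McDiarmid's inequality, the Wasserstein ball of radius $\epsilon=C_mN^{-1/m}+\sqrt{m\log(1/\gamma)/(2N)}$ contains $\mu$ with probability at least $1-\gamma$. Part (b) then applies with $r=2\epsilon$. Taking $\gamma=1/N$ gives expected regret $O(N^{-1/(2m)})$ uniformly in $\alpha$, which matches (c). The bound of \cite[Theorem 6]{R}, expressed per stage, diverges as $\alpha\uparrow1$.

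\section{Empirical MDPs versus data-driven RMDPs}\label{sec:emp}

Consider the plug-in rule of an estimator $\nu_N$. By Corollary~\ref{cor:sets}, it is average-cost consistent on all uniformly ergodic models exactly when, almost surely, $\nu_N\to\mu$ weakly and $\mu$ is contiguous with respect to $(\nu_N)$. On all constant-gain models it is consistent only if $\nu_N=\mu$ eventually. No estimator achieves this for all Bernoulli distributions, because it takes countably many values on binary samples.

The empirical MDP already fails the weaker test, as do several robust modifications of it.

\begin{prop}\label{prop:tv}
Suppose $\mu$ is not purely atomic. Each of the following is defeated by some uniformly ergodic model:
\begin{enumerate}[(a)]
\item any rule for which $\rho_N(f)$ depends on $f$ only through $f(\hat w_1),\dots,f(\hat w_N)$;
\item any robust rule with $\sup_{\nu\in\cP^N}d_{\rm TV}(\nu,\hat\mu^N)\to0$ almost surely.
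\end{enumerate}
If $\mu$ is purely atomic, the rules in (b) satisfy Axioms~\ref{ax1} and~\ref{ax2}.
\end{prop}

Part (a) includes the empirical mean, median-of-means, and the empirical entropic and conditional value-at-risk functionals. Part (b) includes total variation, Hellinger, Kullback--Leibler and $\chi^2$ balls with vanishing radii, by the comparisons with $d_{\rm TV}$ recalled in \cite[Section 5]{R}. All four balls satisfy Axiom~\ref{ax1}, and so are consistent at every fixed discount factor.

\section{Distances that satisfy the axioms}\label{sec:dist}

Let $d$ be $d_{\rm W}$ or $\beta$, and let $\cP^N=\{\nu:d(\nu,\hat\mu^N)\le\epsilon_N\}$. Shrinkage holds if $\epsilon_N\to0$. These balls are convex and weakly closed, so coverage means that $d(\mu,\hat\mu^N)\le\epsilon_N$ eventually.

\begin{prop}\label{prop:wass}
Let $\W\subseteq\mathbb R^m$ and let $\epsilon_N\to0$ be deterministic. If $\liminf_NN^{1/m}\epsilon_N>0$, then for every $\mu$ the rule is horizon-free and average-cost consistent on all uniformly ergodic models. If $\liminf_NN^{1/m}\epsilon_N=0$ and $\mu$ has a nonzero absolutely continuous part, then some uniformly ergodic model defeats the rule.
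\end{prop}

Thus any positive multiple of $N^{-1/m}$ works for uniformly ergodic models, with no tail condition. The parametric radius $N^{-1/2}$ fails for every density when $m\ge3$. Coverage can also be obtained with no information about $\mu$.

\begin{prop}\label{prop:univ}
Let $\W$ be any Borel space. For $N\ge2$, let $\hat\mu'$ and $\hat\mu''$ be the empirical distributions of two disjoint blocks of $\lfloor N/2\rfloor$ samples. Take $d=\beta$ and $\epsilon_N=\beta(\hat\mu',\hat\mu'')+N^{-1/4}$. For every $\mu$, this rule is horizon-free and average-cost consistent on every constant-gain model.
\end{prop}

\section{Conclusions}

Shrinkage, contiguity and coverage are the exact requirements that discounted, uniformly ergodic and constant-gain problems successively place on ambiguity sets. Two restrictions should be kept in mind. First, we assume compact state and action spaces and bounded costs. Second, the necessity results concern one rule used across a class of models and all horizons. They do not exclude methods that adapt the rule to the model or cap the planning horizon. It would be useful to know the exact condition for uniformly ergodic models with finitely many actions, since the model in Theorem~\ref{thm:nec}(b) has infinitely many.

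\appendix

\section{Supporting lemmas}

The maps $\rho_N$ are $1$-Lipschitz. Hence Axiom~\ref{ax1} gives almost sure uniform convergence on each compact subset of $C_b(\W)$. We use this repeatedly.

\begin{lem}\label{lem:count}
There is a countable $\cD\subset C_b(\W)$ such that, for all $f\in C_b(\W)$ and $\varepsilon>0$, some $d\in\cD$ has $d\le f$ and $\mu d>\mu f-\varepsilon$.
\end{lem}

\begin{proof}
Give $\W$ a compatible totally bounded metric $\varrho$. The $\varrho$-Lipschitz functions extend to the compact completion, so they have a countable dense subset $\cD$. The Lipschitz functions $f_n(w)=\inf_{w'}\{f(w')+n\varrho(w,w')\}$ increase to $f$. Choose $n$ with $\mu f_n>\mu f-\varepsilon/3$, and $d\in\cD$ within $\varepsilon/3$ of $f_n-\varepsilon/3$.
\end{proof}

By monotonicity, the supremum defining $\zeta_N$ may be restricted to $\cD$. The infimum defining $\omega_N$ may be restricted to positive parts of members of $\cD$ and to a countable dense subset of $\cQ$. In particular, both are random variables.

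\begin{lem}\label{lem:op}
The following hold for every rule, including $\rho_N=\mu$, and all $v,v'\in C(\X)$.
\begin{enumerate}[(a)]
\item $\min(T_Nv-v)\le\max(T_Nv'-v')$.
\item If $\sigma\le\alpha$, then $(1-\sigma)\min\tilde J^N_\sigma\le(1-\alpha)\tilde J^N_\alpha\le(1-\sigma)\max\tilde J^N_\sigma$.
\item $(1-\alpha)\norm{\tilde J^N_\alpha-J^*_\alpha}\le\delta_N(\alpha)$, and $R_\alpha(\pi,\cdot)\le2\delta_N(\alpha)/(1-\alpha)$ for $\pi\in\Pi^N_\alpha$.
\item If $\pi$ is greedy for $v$, then $g(\pi,\cdot)\le\max(T_Nv-v)+\zeta_N$. If $\pi\in\Pi^N_\alpha$, then $J_\alpha(\pi,\cdot)\le\tilde J^N_\alpha+\zeta_N/(1-\alpha)$. Also, $(1-\sigma)\min J^*_\sigma\le g^*\le(1-\sigma)\max J^*_\sigma$.
\item Let $Y\subseteq\X$ be closed, $h\in C(Y)$ and $\gamma\in\mathbb R$. Suppose each $x\in Y$ has an action $a$ with $F(x,a,\W)\subseteq Y$ and $\rho_N(q^h_{x,a})\le h(x)+\gamma$. Then $(1-\alpha)\tilde J^N_\alpha\le\gamma+(1-\alpha)\spn h$ on $Y$.
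\end{enumerate}
\end{lem}

\begin{proof}
The operator $T_N$ is monotone and commutes with adding constants. Write $V_\alpha=\tilde J^N_\alpha$.

(a) At a maximizer of $v-v'$ we have $T_Nv-T_Nv'\le v-v'$.

(b) Let $k=(1-\sigma/\alpha)\max V_\sigma/(1-\alpha)$ and $U=(\sigma/\alpha)V_\sigma+k$. Then $T_N(\alpha U)=V_\sigma+\alpha k\le U$, so iteration gives $V_\alpha\le U$. Finally, $(1-\alpha)\max U=(1-\sigma)\max V_\sigma$. The lower bound is symmetric.

(c) We have $\norm{T_N(\alpha J^*_\alpha)-J^*_\alpha}\le\delta_N(\alpha)$, and contraction gives the first bound. Hence $|\rho_N(q^{\alpha V_\alpha}_{x,a})-\mu q^{\alpha J^*_\alpha}_{x,a}|\le\delta_N(\alpha)/(1-\alpha)$ on $\K$. So $\pi\in\Pi^N_\alpha$ satisfies $c_\pi+\alpha P_\pi J^*_\alpha\le J^*_\alpha+2\delta_N(\alpha)/(1-\alpha)$. Iterate this inequality.

(d) A greedy policy satisfies $c_\pi+P_\pi v\le T_Nv+\zeta_N$. Iterating gives the first claim and, with $v=\alpha V_\alpha$, the second. Taking $\rho_N=\mu$ gives $g^*\le\max(Tv-v)$. Every action has $\mu q^v_{x,a}\ge v(x)+\min(Tv-v)$, and summing along any policy gives $g^*\ge\min(Tv-v)$. Now take $v=\sigma J^*_\sigma$.

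(e) Let $x_0$ maximize $\alpha V_\alpha-h$ on $Y$. For $x\in Y$, the Bellman equation gives $V_\alpha(x)\le h(x)+\gamma+\alpha V_\alpha(x_0)-h(x_0)$. At $x=x_0$ this says $(1-\alpha)V_\alpha(x_0)\le\gamma$. Substituting back proves the claim.
\end{proof}

The next lemma combines two classical ideas: an extremal-state argument for monotone operators (compare \cite{GG}) and the minimum-pair argument (compare \cite{Ku}).

\begin{lem}\label{lem:gain}
On a constant-gain model, $(1-\alpha)J^*_\alpha\to g^*$ uniformly as $\alpha\uparrow1$. In particular, $s(\alpha)\to0$.
\end{lem}

\begin{proof}
We may assume $c\ge0$. By Lemma~\ref{lem:op}(b), the maximum and minimum of $(1-\alpha)J^*_\alpha$ have limits $\overline g\ge\underline g$. It suffices to prove $\overline g\le g^*\le\underline g$.

Let $x_\alpha$ maximize $J^*_\alpha$, and let $\bar x$ be a limit point as $\alpha\uparrow1$. Since $J^*_\alpha\le T^n0+\alpha^n\max J^*_\alpha$, we have $(1-\alpha^n)\max J^*_\alpha\le(T^n0)(x_\alpha)$. Therefore $n\overline g\le(T^n0)(\bar x)$ for every $n$. The right side is the optimal $n$-stage cost, so $\overline g\le g^*(\bar x)$.

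Next, run an $\alpha$-optimal policy from a minimizer of $J^*_\alpha$. Let $\Lambda_\alpha=(1-\alpha)\sum_t\alpha^{t-1}\operatorname{Law}(x_t,a_t)$, and let $\Lambda$ be a weak limit point on the compact set $\K$. Its mean cost is $\underline g$. For $v\in C(\X)$, the $\Lambda_\alpha$-integral of $\mu[v(F(x,a,\cdot))]-v(x)$ is $O(1-\alpha)$ by telescoping. Thus $\Lambda$ disintegrates into a randomized stationary policy and an invariant distribution for it. By Birkhoff's theorem and bounded convergence, the expected average costs of this policy converge for almost every initial state, and the limits have mean $\underline g$. Hence $g^*(x)\le\underline g$ for some $x$.
\end{proof}

\begin{lem}\label{lem:erg}
On a uniformly ergodic model, each $\pi\in\Pi$ has an invariant distribution $\lambda_\pi$, $g(\pi,\cdot)\equiv\lambda_\pi c_\pi$, and
\begin{equation}\label{eq:mix}
d_{\rm TV}(P^t_\pi(x,\cdot),\lambda_\pi)\le2^{-\lfloor t/\tau\rfloor},\qquad|(1-\alpha)J_\alpha(\pi,x)-g(\pi,x)|\le2\tau(1-\alpha)\spn c.
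\end{equation}
The model has constant gain, and $Th=h+g^*$ for some $h\in C(\X)$.
\end{lem}

\begin{proof}
The kernel $P^\tau_\pi$ contracts total variation by $1/2$. This gives $\lambda_\pi$ and the first bound, and summing over $t$ gives the second. Applying the second bound to an $\alpha$-optimal policy shows $s(\alpha)\to0$. By Lemma~\ref{lem:op}(d), $g^*$ is constant, and $h_\sigma=\sigma J^*_\sigma$ satisfies $\norm{Th_\sigma-h_\sigma-g^*}\le s(\sigma)$.

Let $u=h_{\sigma'}-h_\sigma$, $e=s(\sigma)+s(\sigma')$, and suppose $D=\spn u>0$. Policies $\pi'$ and $\pi$ attaining $Th_{\sigma'}$ and $Th_\sigma$ satisfy $P_{\pi'}u\le u+e$ and $P_\pi u\ge u-e$. Consider the stationary policy that uses $\pi'$ on $B=\{u<\min u+D/2\}$ and $\pi$ elsewhere. By optional stopping, from a minimizer of $u$ it leaves $B$ within $\tau$ steps with probability at most $2\tau e/D$. From a maximizer it enters $B$ within $\tau$ steps with probability at most $2\tau e/D$. Uniform ergodicity gives $1-4\tau e/D\le1/2$, so $D\le8\tau e$.

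Therefore $h_\sigma-h_\sigma(x_0)$ is Cauchy in $C(\X)$ as $\sigma\uparrow1$, for any fixed $x_0$. Its limit solves $Th=h+g^*$.
\end{proof}

\section{Proofs for Section~\ref{sec:main}}

\subsection{Proof of Theorem~\ref{thm:suff}}

For $\sigma<1$, the map $\alpha\mapsto\alpha J^*_\alpha$ is continuous from $[0,\sigma]$ to $C(\X)$. So Axiom~\ref{ax1} gives, almost surely, $\sup_{\alpha\le\sigma}\delta_N(\alpha)\to0$ for all $\sigma<1$. Part (a) now follows from Lemma~\ref{lem:op}(c). Lemma~\ref{lem:op}(b,c) gives
\[
\sup_\alpha(1-\alpha)\norm{\tilde J^N_\alpha-J^*_\alpha}\le s(\sigma)+\sup_{\alpha\le\sigma}\delta_N(\alpha),
\]
and Lemma~\ref{lem:gain} proves (b).

For (c), fix a sample sequence on which the countably many instances of the axioms used below hold. We prove the last assertion first. We have $T_N(\sigma J^*_\sigma)-\sigma J^*_\sigma\to(1-\sigma)J^*_\sigma$ uniformly. Apply Lemma~\ref{lem:op}(a) to $v_N$ and $\sigma J^*_\sigma$ in both orders, let $N\to\infty$, and then let $\sigma\uparrow1$. This gives
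\begin{equation}\label{eq:res}
\norm{T_Nv_N-v_N-g^*}\to0 .
\end{equation}
Under Axiom~\ref{ax3}, Lemma~\ref{lem:op}(d) now gives $\norm{R_1(\pi_N,\cdot)}\to0$.

Suppose instead that the model is uniformly ergodic and Axiom~\ref{ax2} holds. Take $h$ from Lemma~\ref{lem:erg} and the compact set $\cQ=\{q^h_{x,a}:(x,a)\in\K\}$. Write $q_x=q^h_{x,\pi_N(x)}$ and $F_x=F(x,\pi_N(x),\cdot)$, and put
\[
u_N=v_N-h-\min(v_N-h)\ge0,\qquad\Delta_N(x)=\mu q_x-h(x)-g^*.
\]
The optimality equation gives $0\le\Delta_N\le C$ for a constant $C$, and invariance gives $R_1(\pi_N,\cdot)\equiv\lambda_{\pi_N}\Delta_N$. Since $\pi_N$ is greedy,
\[
(T_Nv_N-v_N)(x)=\rho_N(q_x+u_N\circ F_x)-h(x)-u_N(x).
\]
By \eqref{eq:res} and uniform convergence on $\cQ$, there are $e_N\to0$ such that
\begin{equation}\label{eq:key}
\Delta_N(x)+\big[\rho_N(q_x+u_N\circ F_x)-\rho_N(q_x)\big]\le u_N(x)+e_N\qquad(x\in\X).
\end{equation}
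Both terms on the left are nonnegative. If $u_N(x)+e_N<\omega_N(\cQ,\kappa)$, then \eqref{eq:key} and monotonicity force $\mu[\min\{1,u_N\circ F_x\}]\le\kappa$.

Let $(x^N_t)_{t\ge0}$ be the true chain under $\pi_N$, started at a zero of $u_N$. The last observation gives
\[
\E\min\{1,u_N(x^N_{t+1})\}\le\kappa+\Prob\big(u_N(x^N_t)+e_N\ge\omega_N(\cQ,\kappa)\big).
\]
Axiom~\ref{ax2} holds for every rational $\kappa\in(0,1)$. So induction on $t$ shows that $u_N(x^N_t)\to0$ in probability for each fixed $t$. By \eqref{eq:key} and boundedness, $\E\Delta_N(x^N_t)\to0$. By \eqref{eq:mix}, $\limsup_N\lambda_{\pi_N}\Delta_N\le C2^{-\lfloor t/\tau\rfloor}$. Letting $t\to\infty$ proves the last assertion of (c).

If $\alpha_N\to1$ and $v_N=\alpha_N\tilde J^N_{\alpha_N}$, then $T_Nv_N-v_N=(1-\alpha_N)\tilde J^N_{\alpha_N}\to g^*$ uniformly, by (b) and Lemma~\ref{lem:gain}. Average-cost consistency follows.

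For horizon-free consistency, we must show $\norm{R_{\alpha_N}(\pi_N,\cdot)}\to0$ for arbitrary $\alpha_N$ and $\pi_N\in\Pi^N_{\alpha_N}$. By passing to subsequences, we may assume $\sup_N\alpha_N<1$ or $\alpha_N\to1$. The first case follows from Lemma~\ref{lem:op}(c). In the second, under Axiom~\ref{ax3}, use (b) and Lemma~\ref{lem:op}(d). In the ergodic case, use average-cost consistency, \eqref{eq:mix} and Lemma~\ref{lem:gain}. \qed

\subsection{Proof of Theorem~\ref{thm:nec}(a) and (b)}

(a) There are $f\in C_b(\W)$ and a rational $k$ such that, with positive probability, $k$ lies strictly between $\mu f$ and $\rho_N(f)$ infinitely often. Take one state and two actions with costs $f(w)$ and $k$. For those $N$ and every $\alpha$, the rule selects the wrong action, and both regrets equal $|k-\mu f|$.

(b) \emph{Step 1: a deterministic scale.} There are $\cQ$, $\kappa$ and an event $E$ of positive probability on which $\liminf\omega_N(\cQ,\kappa)=0$. By translation, assume $\mu q=0$ on $\cQ$. Then $e_N=\max_{q\in\cQ}|\rho_N(q)|\to0$ almost surely.

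Put $p=\kappa/2$. List the members $d_j$ of $\cD$ with $d_j\le1$ and $\mu d_j>\kappa$, and let $f_j=\min\{1,d_j^+/p\}$. Then $\mu(f_j=1)\ge p$. By Lemma~\ref{lem:count}, every $f$ in the definition of $\omega_N$ dominates some $pf_j$. Hence
\[
\theta_{N,j}=e_N+\min_{q\in\cQ}\rho_N(q+pf_j)\quad\text{satisfies}\quad\inf_j\theta_{N,j}\le\omega_N(\cQ,\kappa)+2e_N .
\]
We can therefore choose integers $0=n_0<n_1<\cdots$ so that the events
\[
E_i=\{\theta_{N,j}<p^2/(32i)\text{ for some }N\ge i\text{ and }j\le n_i\}
\]
satisfy $\Prob(E\setminus E_i)\le2^{-i-1}\Prob(E)$ for $i\ge1$. Set $b_j=p^2/(8i)$ for $n_{i-1}<j\le n_i$. Then $b_j\downarrow0$. With positive probability all the $E_i$ occur, and then infinitely many $N$ satisfy
\begin{equation}\label{eq:bad}
\theta_{N,j}<b_j/4\quad\text{for some }j.
\end{equation}

\emph{Step 2: the model.} A state $(j,y)\in\mathbb N\times[0,1]$ describes a machine of type $j$ in condition $y$. Identify it with $y(1/j,1/j^2)\in\mathbb R^2$, so that all states $(j,0)$ equal the origin $0$. This state space is compact. An action is a pair $(q,i)\in\cQ\times\{0,1,\dots,\infty\}$, where the second factor is the one-point compactification of the nonnegative integers. From $(j,y)$, the next state is
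\[
(j,\,y(1-f_j(w)))\ \text{ if }i=0\text{ (wait)},\qquad(i,\,1-f_i(w))\ \text{ if }1\le i<\infty\text{ (install)},\qquad0\ \text{ if }i=\infty.
\]
The cost is $q(w)-b_jy+(p/4)\mathbf 1\{i\ne0\}$. The lengths of the segments and the $b_j$ tend to zero, and waiting does not increase the norm of the state. So the required continuity holds. Under $\mu$, every state--action pair leads to $0$ with probability at least $p$.

\emph{Step 3: the rule pays at the origin.} Fix $N$ and $j$ satisfying \eqref{eq:bad}. Let $q$ attain the minimum in $\theta_{N,j}$, and put $\theta=\rho_N(q+pf_j)$. On segment $j$ let $h(y)=-p(y-1/2)^+$, so that $h(y(1-f_j))\le h(y)+pf_j$.
\begin{itemize}
\item If $y\ge1/2$, the action $a=(q,0)$ gives $\rho_N(q^h_{x,a})\le h(y)-b_j/2+\theta$.
\item If $y<1/2$, the action $a=(q,j)$ gives $\rho_N(q^h_{x,a})\le p/4-p/2+\theta\le h(y)-b_j/2+\theta$.
\end{itemize}
Lemma~\ref{lem:op}(e) and \eqref{eq:bad} yield
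\[
\limsup_{\alpha\uparrow1}(1-\alpha)\tilde J^N_\alpha(0)\le\theta-b_j/2<-e_N.
\]
If a policy in $\Pi^N_\alpha$ chose some $(q',0)$ at the origin, then $(1-\alpha)\tilde J^N_\alpha(0)=\rho_N(q')\ge-e_N$. So for $\alpha$ near $1$, every policy in $\Pi^N_\alpha$ pays $p/4$ at the origin.

Start the true chain at the origin. At each stage it is there with probability at least $p$, so its expected stage cost is at least $p^2/4-p^2/8$. Waiting forever has expected cost $0$. Both regrets are therefore at least $p^2/8$. \qed

\subsection{Proof of Theorem~\ref{thm:nec}(c)}

List the functions $d-\mu d$, $d\in\cD$, as $f_1,f_2,\dots$. Then $\mu f_j=0$ and $\zeta_N=\sup_j\{-\rho_N(f_j)\}$. Choose $\eta\in(0,1]$ so that, with positive probability, $\zeta_N>3\eta$ infinitely often. For a robust rule, positive homogeneity gives $\zeta_N\in\{0,\infty\}$, and we take $\eta=1$.

\emph{Step 1: the model.} Put $b_j=\eta^2/(16j(1+\norm{f_j}))$. Let $\varphi_j=b_jf_j$ for a robust rule, and $\varphi_j\equiv-2b_j$ otherwise. In both cases,
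\begin{equation}\label{eq:phi}
\norm{\varphi_j}\le\frac\eta{8j},\qquad\rho_N(f_j)<-3\eta\ \Longrightarrow\ \rho_N(\varphi_j)\le-2b_j.
\end{equation}
Since $\mu(f_j+\eta)>0$, there is $\lambda_j>0$ with $\mu e^{-\lambda_j(f_j+\eta)}\le1$. Choose $L_j\ge b_j$ with $e^{\lambda_jL_j}(1-e^{-\lambda_jb_j})\ge1$. Put $M_j=L_j+1+\norm{f_j}$ and $\chi_j(z)=\min\{1,(z-L_j)^+\}$.

The state space is the one-point compactification of the disjoint blocks $\{j\}\times[0,M_j]$, which embeds in $\mathbb R$. The state $(j,z)$ describes an account of type $j$ with balance $z$. There are three actions.
\begin{center}
\begin{tabular}{lll}
Action & Cost & Next state\\ \hline
work & $\eta$ & $(j,\ \min\{M_j,(z-f_j(w)-\eta)^+\})$\\
cash & $\chi_j(z)\varphi_j(w)$ & $(j,\ \chi_j(z)(z-b_j))$\\
skip & $0$ & $(j+1,\ 0)$
\end{tabular}
\end{center}
The point $\infty$ is absorbing. There, work costs $\eta$ and the other actions cost $0$. No action lowers $j$, and $\norm{\varphi_j}\to0$, so the required continuity holds.

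\emph{Step 2: the true gain is zero.} Take any policy. Among the first $n$ stages, let $n_W$ count work actions and let $n_H$ count cash actions at states with $z>L_j$. Put $U(j,z)=e^{\lambda_jz}-1$ and $U(\infty)=0$. Work raises $U$ by at most $1$ in conditional expectation, because $e^{\lambda_jy^+}\le e^{\lambda_jy}+1$. Cash at $z>L_j$ lowers $U$ by at least $1$. No other step raises $U$. Since $U\ge0$, we obtain
\begin{equation}\label{eq:count}
\E n_H\le\E n_W+U(x_1),\qquad S_n\ge\eta\,\E n_W-\frac\eta8\,\E n_H\ge\frac{7\eta}8\,\E n_W-\frac\eta8\,U(x_1),
\end{equation}
where $S_n$ is the expected total cost of these stages. Every policy thus has nonnegative average cost. Skipping forever costs $0$, so $g^*\equiv0$ and $J^*_\alpha\le0$. If $\varphi_j=b_jf_j$, all expected stage costs are nonnegative, and $J^*_\alpha\equiv0$.

\emph{Step 3: the rule expects a profit.} Fix $N$ and $j$ with $\rho_N(f_j)<-3\eta$, and write $V=\tilde J^N_\alpha$. On block $j$ take $h(z)=-z$.
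\begin{itemize}
\item If $z\le L_j+1$, the cap $M_j$ is inactive, and work gives $\rho_N(q^h_{x,a})\le-z+2\eta+\rho_N(f_j)\le h(z)-b_j$.
\item If $z>L_j+1$, cash gives $\rho_N(q^h_{x,a})=\rho_N(\varphi_j)-z+b_j\le h(z)-b_j$, by \eqref{eq:phi}.
\end{itemize}
Skipping gives $V(1,0)\le\alpha^{j-1}V(j,0)$. By Lemma~\ref{lem:op}(e),
\begin{equation}\label{eq:profit}
\limsup_{\alpha\uparrow1}(1-\alpha)V(1,0)\le-b_j.
\end{equation}

\emph{Step 4: its policies never give up.} We have $-1/(1-\alpha)\le V\le0$. So a cash transition from $(k,z)$ to $(k,z')$ gives $V(k,z)\le1+\alpha V(k,z')\le V(k,z')+2$. Repeated cashing reaches $(k,0)$ within $\lceil M_k/b_k\rceil$ steps. Hence $V(k,z)\le V(k,0)+C_k$, where $C_k=2\lceil M_k/b_k\rceil$. If $\pi\in\Pi^N_\alpha$ skips at $(k,z)$, it follows that
\[
V(k+1,0)\le\alpha V(k+1,0)=V(k,z)\le V(k,0)+C_k.
\]
Choose $K$ with $\eta/(8K)<b_j/2$. By \eqref{eq:profit}, for all $\alpha$ near $1$,
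\[
(1-\alpha)\Big(V(1,0)+\sum_{k<K}C_k\Big)\le-b_j/2.
\]
Fix such an $\alpha$, and run $\pi\in\Pi^N_\alpha$ from $(1,0)$. Every block $k\le K$ that it enters satisfies $(1-\alpha)V(k,0)\le-b_j/2$. From block $K$ onward all costs are at least $-\eta/(8K)$, so $(1-\alpha)V(K,0)>-b_j/2$. Thus $\pi$ never enters block $K$, and it skips fewer than $K$ times. It also never cashes at a visited state $(k,0)$, since that would give $V(k,0)=\alpha V(k,0)$ and hence $V(k,0)=0$.

\emph{Step 5: the true cost.} Cash at $0<z\le L_k$ resets the balance to $0$, and only work can make it positive again. So there are at most $n_W$ such steps. With Step~4, this gives $n\le2n_W+n_H+K$. Since $U(1,0)=0$, \eqref{eq:count} yields $\E n_W\ge(n-K)/3$ and $S_n\ge\eta(n-K)/4$ for all $n$. Therefore $g(\pi,(1,0))\ge\eta/4$, and
\[
(1-\alpha)J_\alpha(\pi,(1,0))=(1-\alpha)^2\sum_{n\ge1}\alpha^{n-1}S_n\ge\frac\eta4\big(1-(1-\alpha)K\big).
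\]
By Step~2, the model defeats the rule with $\varepsilon=\eta/4$. \qed

\subsection{Proof of Corollary~\ref{cor:sets}}

Shrinkage says that every selection $\nu_N\in\cP^N$ converges weakly to $\mu$. This implies Axiom~\ref{ax1}. Conversely, it follows from Axiom~\ref{ax1} applied to $\pm f$, for $f$ in a countable convergence-determining class.

Contiguity is Axiom~\ref{ax2} for $\cQ=\{0\}$. By subadditivity,
\[
\rho_N(q+f)-\rho_N(q)\ge\rho_N(f)-[\rho_N(q)+\rho_N(-q)].
\]
Under Axiom~\ref{ax1}, the bracket tends to $0$ uniformly on compact sets. So contiguity then implies Axiom~\ref{ax2} for every $\cQ$.

Finally, $\zeta_N\in\{0,\infty\}$. By the Hahn--Banach theorem, $\zeta_N=0$ exactly when $\mu$ is in the weakly closed convex hull of $\cP^N$. \qed

\subsection{Proof of Proposition~\ref{prop:imp}}

We use a rare-mass argument in the style of \cite{BS}. Let $\X=\{*\}\sqcup[0,1]^2$ and $\A=[0,1]$. At $*$, action $u$ costs nothing and leads to $(u,0)$. At $(u,y)$, every action costs $u+y$ and leads to $(u,\min\{1,y+(w-u)^+\})$. Let $M\le1/2$ be the maximum of the support of $\mu$. From $*$, the average-cost regret of first action $u$ is $u-M$ if $u\ge M$, and $u+1-M\ge1/2$ otherwise.

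Suppose a method with first action $U_N$ has vanishing expected regret for every $\mu$. Put $t_i=(1-1/i)/2$, and let $\mu_1$ be the point mass at $t_1$. Given $\mu_i$ supported in $[0,t_i]$, choose $N_i>N_{i-1}$ (with $N_0=0$) such that $U_{N_i}<1/2$ with probability at least $3/4$ under $\mu_i$. Obtain $\mu_{i+1}$ by mixing $\mu_i$ with the point mass at $t_{i+1}$, giving the latter weight $2^{-i-2}/N_i$.

The total variation limit $\mu$ has $M=1/2$, and $N_id_{\rm TV}(\mu,\mu_i)\le1/4$. So under $\mu$ we have $U_{N_i}<1/2$ with probability at least $1/2$. The expected regret at every $N_i$ is then at least $1/4$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

(a) Here $\zeta_N=0$. By Lemma~\ref{lem:op}(b--d), both $g(\pi,\cdot)$ and $(1-\alpha)J_\alpha(\pi,\cdot)$ are at most
\[
(1-\alpha)\max\tilde J^N_\alpha\le(1-\sigma)\max J^*_\sigma+\delta_N(\sigma).
\]
Both $g^*$ and $(1-\alpha)J^*_\alpha$ are at least $(1-\sigma)\min J^*_\sigma$.

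(b) Value iteration shows that $J^*_\sigma$ is $(1-\sigma)^{-1}$-Lipschitz. So $q^{\sigma J^*_\sigma}_{x,a}$ has norm and Lipschitz constant at most $(1-\sigma)^{-1}$, and $\delta_N(\sigma)\le2r/(1-\sigma)$ for every $\sigma$. Put $\sigma=1-\sqrt{r/H}$. For $\alpha\ge\sigma$, use (a). For $\alpha<\sigma$, Lemma~\ref{lem:op}(c,d) gives $R_\alpha(\pi,\cdot)\le\delta_N(\alpha)\le2\sqrt{Hr}$.

(c) We use Assouad's hypercube method. Let $n=\max\{4,\lceil N^{1/m}\rceil\}$ and $\xi=n^{-1/2}$. Fix a nonzero $1$-Lipschitz function $\phi$ on $[0,1]^m$ that vanishes on the boundary and has integral $0$. Then $|\phi|\le1/2$. Split the cube into $n^m$ equal cells. For $a\in\A=\{\pm1\}^{n^m}$, let $\phi_a$ equal $a_i$ times $\phi$, rescaled in its argument, on cell $i$. This function is $n$-Lipschitz. Take
\[
\X=[-\xi/2,\xi/2],\qquad F(x,a,w)=(1-\xi)x+\xi^2\phi_a(w),\qquad c(x,a,w)=1/2-x.
\]
For every $\mu$, $J^*_\alpha$ is affine with slope $-1/(1-\alpha(1-\xi))$. The model is therefore nonexpansive with span $1$.

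Let $\alpha=1-\xi$. Draw $\theta$ uniformly from $\A$, and let $\mu$ have density $1+\phi_\theta$. If $a$ differs from $\theta$ in a fraction $D$ of the coordinates, then
\[
\mu q^{\alpha J^*_\alpha}_{x,a}-J^*_\alpha(x)=\frac{2\alpha\xi^2D}{1-\alpha^2}\int\phi^2\ \ge\ \frac{\xi D}2\int\phi^2.
\]
The regret $R_\alpha$ is the average of these expected gaps with weights $(1-\alpha)\alpha^{t-1}$. For $t\le n^m$, the action $a_t$ depends on at most $2n^m$ draws from $\mu$, counting samples and past disturbances. Each cell has probability $n^{-m}$ for every $\theta$, so cell $i$ contains no draw with probability at least $1/16$. In that case $\theta_i$ is conditionally uniform. Hence $\E D\ge1/32$ at these stages. Their total weight is at least $1/2$, so $\E R_\alpha\ge\xi\int\phi^2/128$. Finally, $\xi\ge N^{-1/(2m)}/2$. \qed

\section{Proofs for Sections~\ref{sec:emp} and~\ref{sec:dist}}

For $r>0$, put $f_{N,r}(w)=\min\{1,\operatorname{dist}(w,\{\hat w_1,\dots,\hat w_N\})/r\}$. This function vanishes on the sample.

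\begin{proof}[Proof of Proposition~\ref{prop:tv}]
Let $p>0$ be the nonatomic mass of $\mu$. For small $r$, depending on the sample, $\mu f_{N,r}>p/2$. In case (a), $\rho_N(f_{N,r})=0$. In case (b), $\rho_N(f_{N,r})\le\sup_{\nu\in\cP^N}d_{\rm TV}(\nu,\hat\mu^N)\to0$. So Axiom~\ref{ax2} fails, and Theorem~\ref{thm:nec}(a) or (b) applies.

If $\mu$ is purely atomic, then $d_{\rm TV}(\hat\mu^N,\mu)\to0$ almost surely, by the strong law and Scheff\'e's lemma. Shrinkage and contiguity follow.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:wass}]
Shrinkage holds, so only contiguity is at issue.

Suppose $\liminf N^{1/m}\epsilon_N>0$, and fix $\kappa\in(0,1)$. Choose a cube of $\mu$-measure at least $1-\kappa/4$. For large $N$, split it into $n^m$ equal cells $B$, where $n=\lfloor(\kappa^2N/64)^{1/m}\rfloor$. The variable $Z_N=\sum_B|\hat\mu^N(B)-\mu(B)|$ has mean at most $\sqrt{n^m/N}\le\kappa/8$. By McDiarmid's inequality and Borel--Cantelli, almost surely $Z_N\le\kappa/4$ for all large $N$.

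In each cell, remove mass $\min\{\hat\mu^N(B),\mu(B)\}$ from $\hat\mu^N$ and redistribute it in proportion to $\mu|_B$. The result $\nu'$ satisfies $d(\nu',\hat\mu^N)\le CN^{-1/m}$, with $C$ independent of $N$. The redistributed part is dominated by $\mu$ and has mass at least $1-\kappa/2$. So $\nu'f\ge\kappa/2$ whenever $0\le f\le1$ and $\mu f>\kappa$. With $\theta_N=\min\{1,N^{1/m}\epsilon_N/C\}$, the mixture $\theta_N\nu'+(1-\theta_N)\hat\mu^N$ lies in $\cP^N$. Hence $\omega_N(\{0\},\kappa)\ge\theta_N\kappa/2$, which proves contiguity.

Conversely, let the absolutely continuous part of $\mu$ have mass $p>0$. Choose $t>0$ so that this part gives mass at most $p/3$ to every set of volume at most $(2t)^m$. With $r=tN^{-1/m}$, the set $\{f_{N,r}<1\}$ has at most that volume. Therefore $\mu f_{N,r}>p/2$, while $\rho_N(f_{N,r})\le\epsilon_N(1+N^{1/m}/t)$. Contiguity fails if $\liminf N^{1/m}\epsilon_N=0$, and Theorem~\ref{thm:nec}(b) applies.
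\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:univ}]
The measure $\hat\mu^N$ is the average of the empirical distributions of all subsamples of size $\lfloor N/2\rfloor$. Convexity of $\beta$ and Jensen's inequality give
\[
\E\beta(\hat\mu^N,\mu)\le\E\beta(\hat\mu',\mu)\le\E\beta(\hat\mu',\hat\mu'')\le2\,\E\beta(\hat\mu',\mu)\to0 .
\]
Changing one sample changes $\beta(\hat\mu^N,\mu)$ and $\beta(\hat\mu',\hat\mu'')$ by $O(1/N)$. By McDiarmid's inequality and Borel--Cantelli, almost surely both are eventually within $N^{-1/4}/2$ of their means. Hence $\epsilon_N\to0$, and $\mu\in\cP^N$ for all large $N$. Corollary~\ref{cor:sets} completes the proof.
\end{proof}

\end{document}
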